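# ON THE ROLE OF SIMULATION IN TWO-STAGE STOCHASTIC PROGRAMMING AND IN VOLUME COMPUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Three quantities are considered: the probability that a second-stage linear program with normally distributed right-hand side is solvable, the expectation of its optimum value when this value is a 1-Lipschitz function, and the volume of the convex hull of given points. Each can be approximated in randomized polynomial time. We prove that any one of them can be approximated deterministically in quasi-polynomial time if and only if every problem in promise-BPP can be solved deterministically in quasi-polynomial time. For the volume in $\mathbb R^r$ this holds even if an error factor $\exp(r^{1-c})$ is allowed, where $0<c<1$ is fixed. Such an algorithm would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. For the semidefinite versions of the three problems, the same equivalence holds with polynomial time on both sides.

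## 1 Introduction

In a two-stage stochastic program a decision is taken, a random vector $\beta$ is observed, and the discrepancy is removed by a second-stage problem. With unit costs, the optimum value of this problem is

$$\mu(b)=\min\{\mathbf 1'y:\ My=b,\ y\ge0\},\qquad b=\beta-t, \tag{1.1}$$

where $t\in\mathbb R^r$ is determined by the first-stage decision. We put $\mu(b)=\infty$ if there is no solution. We shall treat simultaneously the problem

$$\mu(b)=\min\{\operatorname{tr}Y:\ \operatorname{tr}(M_jY)=b_j,\ j=1,\dots,r,\ Y\succeq0\}, \tag{1.2}$$

with symmetric matrices $M_j$. This is the *semidefinite case*. If all $M_j$ are diagonal we recover (1.1), the *linear case*. All data are rational, and $\beta$ is a standard normal vector.

The set $K=\{b:\mu(b)\le1\}$ is compact, convex and contains $0$. Hence $\mu$ is the support function of its polar:

$$\mu(b)=\sup\{b'\pi:\pi\in K^\circ\},\qquad K^\circ=\Big\{\pi:\sum_j\pi_jM_j\preceq I\Big\}. \tag{1.3}$$

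In the linear case $K$ is the convex hull of $0$ and the columns of $M$. Up to translation, this is an arbitrary polytope given by a list of points.

We consider three problems.

**(R)** Given that $M_1=I$, find the reliability $\mathbf P\{\mu(\beta-t)<\infty\}$ with error at most $\varepsilon$.

**(E)** Given that $K^\circ$ lies in the unit ball, so that $\mu$ is 1-Lipschitz, find $\mathbf E\mu(\beta-t)$ with error at most $\varepsilon$.

**(V)** Find $\operatorname{vol}K$ within a factor $1+\varepsilon$.

For fixed $0<c<1$ we also consider two much weaker requirements.

**(R$_c$)** In (R), decide whether the reliability is at least $1-\exp(-r^{1-c})$ or at most $\exp(-r^{1-c})$, given that one of these holds.

**(V$_c$)** Find $\operatorname{vol}K$ within a factor $\exp(r^{1-c})$.

Running time is measured in terms of $\ell$, the length of the input, with $1/\varepsilon$ written in unary. Quasi-polynomial means $\exp((\log\ell)^{O(1)})$.

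Prékopa [19] introduced the two-stage model in which the probability of solvability is constrained and an expected second-stage optimum enters the objective. His solution procedure assumes that the inequalities describing the cone $\{My:y\ge0\}$ are known, and it obtains the probabilities and expectations by simulation. It is natural to ask whether simulation can be replaced by deterministic bounds, quadrature or scenario generation.

Exact and very accurate evaluation of volumes and of two-stage programs is #P-hard, by results of Dyer and Frieze [5], Dyer and Stougie [7], and Hanasusanto, Kuhn and Wiesemann [10]. These results do not concern the accuracy required above, which sampling achieves in polynomial time; see Shapiro and Nemirovski [20] for two-stage programs and Dyer, Frieze and Kannan [6] for the volume. Elekes [8] and Bárány and Füredi [2] proved that randomness is necessary for the volume of a body accessible only through an oracle. Their argument does not apply to an explicitly given polytope.

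In the other direction, suppose that the inequalities of the cone are listed. Then the generator of Harsha, Klivans and Meka [11] gives the reliability, for fixed $\varepsilon$, in deterministic time quasi-polynomial in the length of the list (see also [18]). The list, however, can be exponentially longer than $M$.

We show that removing simulation from the problems above is the same as removing it from all efficient computation. Recall that prBPP consists of the decision problems, with a promise on the input, that can be solved in randomized polynomial time with error probability at most $1/3$.

**THEOREM 1.1.** *Fix $0<c<1$, and let $\Pi$ be any one of* (R), (E), (V), (R$_c$), (V$_c$).

(i) *The linear case of $\Pi$ has a deterministic quasi-polynomial time algorithm if and only if every problem in* prBPP *has one.*

(ii) *The semidefinite case of $\Pi$ has a deterministic polynomial time algorithm if and only if every problem in* prBPP *has one.*

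**COROLLARY 1.2.** *Suppose that, for some fixed $0<c<1$, a deterministic quasi-polynomial time algorithm finds the volume of the convex hull of given rational points of $\mathbb R^r$ within a factor $\exp(r^{1-c})$. Then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. The same follows from such an algorithm for the linear case of* (R$_c$) *or* (E).

It is widely believed that prBPP can be derandomized [14], so these are not impossibility statements. They show that convexity and logarithmic concavity do not make our problems easier to derandomize than the general case. The corollary is analogous to the theorem of Kabanets and Impagliazzo [15] on identity testing.

For right-hand sides consisting of random bits, hardness follows at once from the classical simulation of circuits by linear programs [4]. That simulation is exponentially ill-conditioned, and neither a normal distribution nor a volume detects it at the accuracy $\varepsilon$. We need a well-conditioned simulation.

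The closest earlier work is that of Kalai, Raz and Regev [16], who proved that approximate linear programming over a fixed polytope is P-complete under polylogarithmic-space reductions. It rests on the idea of Kalai, Raz and Rothblum [17] that low-degree encodings prevent errors from accumulating in locally consistent distributions. The linear half of our Theorem 3.1 is a direct version of this idea, and we claim no novelty for it. To our knowledge, the semidefinite simulation of polynomial size and the reductions to the three problems are new.

Section 2 constructs checksums whose failure probability can be certified by convex constraints. In Section 3 they are used to describe a circuit by a convex set. Problems (E) and (R) are treated in Section 4, and the volume in Section 5. Section 6 gives the randomized algorithms and completes the proofs. Section 7 contains an example and remarks.

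## 2 Checksums whose failure probability is certified by convex constraints

We write $[\,\cdot\,]$ for the indicator of a statement, and regard bits also as the real numbers $0,1$. For $S,e\in\mathbb F_2^s$ let $\chi_S(e)=(-1)^{S\cdot e}$.

A *view* is a subspace $U\subseteq\mathbb F_2^s$. A function of $e$ *depends only on $U$* if it is determined by the parities $S\cdot e$, $S\in U$. For a real function this means that it is a linear combination of the $\chi_S$, $S\in U$. The *size* of a family $\mathcal U$ of views is $\sum_{U\in\mathcal U}|U|$. We associate two cones with $\mathcal U$:

- $\mathcal K_{\rm lin}(\mathcal U)$ consists of the sums of nonnegative functions, each depending only on one view of $\mathcal U$.
- $\mathcal K_{\rm sdp}(\mathcal U)$ consists of the sums of squares of functions in the span of $\{\chi_S:S\in\bigcup\mathcal U\}$.

Taking square roots shows that $\mathcal K_{\rm lin}\subseteq\mathcal K_{\rm sdp}$. Both cones are invariant under translations of the argument, since a translation only changes the signs of the $\chi_S$.

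A *checksum system with error $f$*, of type lin or sdp, consists of a family $\mathcal U$ and a finite list of $\mathbb F_2$-linear maps $F_\omega$ on $\mathbb F_2^s$. Each map must depend only on one view. With $H(e)$ denoting the average of $[F_\omega(e)=0]$ over the list, we require that

$$e_a\,(f-H(e))\in\mathcal K(\mathcal U),\qquad a=1,\dots,s, \tag{2.1}$$

for the cone of the given type. Mere nonnegativity of these functions says that a nonzero vector passes a random check with probability at most $f$. We shall need membership in the cone. Note that $f$ may always be increased, as long as each $e_a$ depends only on some view.

**THEOREM 2.1.** *For all large $s$ there are checksum systems with error $1/(8s)$, one of type* lin *and size $s^{O(\log s/\log\log s)}$, and one of type* sdp *and size $s^{O(1)}$. They can be constructed in time polynomial in these bounds.*

*Proof.* Put

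$$\lambda=\lceil\log_2s\rceil,\qquad B=\lceil\sqrt\lambda\rceil,\qquad d=\lceil\lambda/\log_2B\rceil.$$

Then $B^d\ge s$, $dB\le\lambda^2$ and $d+B=O(\lambda/\log\lambda)$. Label the coordinates of $e$ by distinct words $j\in\{0,\dots,B-1\}^d$. Let $q$ be a power of $4$, and define

$$F_\alpha(e)=\sum_je_j\,\alpha_1^{j_1}\cdots\alpha_d^{j_d}\in\mathbb F_q,\qquad\alpha\in\mathbb F_q^d .$$

Fix a coordinate $a$. For $0\le l\le d$ let

$$P_l=\sum_{j:\ j_i=a_i\text{ for all }i>l}e_j\,\alpha_1^{j_1}\cdots\alpha_l^{j_l}.$$

Thus $P_0=e_a$ and $P_d=F_\alpha(e)$. For $l\ge1$, $P_l$ is a polynomial in $\alpha_l$ of degree less than $B$. Its coefficients depend only on $e$ and $\alpha_1,\dots,\alpha_{l-1}$, and one of them is $P_{l-1}$. Let $U(a,\alpha,l)$ be the view generated by $e_a$ and the binary coordinates of these $B$ coefficients. It has at most $2q^B$ elements.

A nonzero polynomial of degree less than $B$ has fewer than $B$ roots. Therefore

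$$e_a\Big([P_{l-1}=0]+\frac Bq-\frac1q\sum_{\alpha_l\in\mathbb F_q}[P_l=0]\Big)$$

is nonnegative, and it depends only on $U(a,\alpha,l)$. Average it over $\alpha_1,\dots,\alpha_{l-1}$ and sum over $l$. The sum telescopes, and $e_a[P_0=0]=0$. We obtain (2.1) for the cone $\mathcal K_{\rm lin}$, with $f=dB/q$. The map $F_\alpha$ depends only on $U(a,\alpha,d)$, and the size of the family is at most $2sd\,q^{d+B}$. Choosing the least admissible $q\ge8s\lambda^2$ gives the first system.

For the second system choose the least admissible $q\ge\lambda^4$. This gives a system $\mathcal U_0$ of type lin with error $\lambda^{-2}$ and size $s^{O(1)}$. We reduce its error by walks on an expander, as in [1], and verify that the analysis can be written with sums of squares.

For every $m$, the Margulis–Gabber–Galil graph is an explicit 8-regular multigraph on $m^2$ vertices whose nontrivial eigenvalues have modulus at most $5\sqrt2$ [12, Theorem 8.2]. Since $q^d$ is a square, a power of this graph has vertex set $\mathbb F_q^d$, degree $\lambda^{O(1)}$, and a transition matrix $A$ satisfying

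$$\langle(Ah)^2\rangle\le\langle h\rangle^2+\lambda^{-2}\langle h^2\rangle\quad\text{for all real vectors }h. \tag{2.2}$$

Here $\langle\cdot\rangle$ is the average over the vertices, and products of vectors are taken componentwise.

Let $\rho_\alpha=[F_\alpha(e)=0]$, and define

$$w^0=\mathbf 1,\qquad w^{k+1}=A(\rho w^k),\qquad H_k=\langle(w^k)^2\rangle .$$

The number $w^k_\alpha$ is the probability that the checksums vanish at the next $k$ vertices of a random walk from $\alpha$. Thus $H_k$ is the function $H$ of the following list of maps: choose two walks of length $k$ with a common starting point, and concatenate the $2k$ checksums met after the start.

Let $\tau=\lceil\log(8s)/\log\lambda\rceil$. Let $\mathcal U$ consist of all sums of a view of $\mathcal U_0$ and the view generated by such a concatenated map with $k=\tau$. Since $q$ and the degree are $\lambda^{O(1)}$, and $\lambda^\tau=s^{O(1)}$, the size of $\mathcal U$ is $s^{O(1)}$.

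For $k<\tau$ write $w=w^k$ and $h=\rho w$. Using $\rho^2=\rho$, we have the identity

$$\begin{aligned}
2\lambda^{-2}H_k-H_{k+1}={}&\Big(\langle h\rangle^2+\lambda^{-2}\langle h^2\rangle-\langle(Ah)^2\rangle\Big)+\lambda^{-2}\big\langle(w-h)^2\big\rangle\\
&+\Big(\langle\rho^2\rangle\langle w^2\rangle-\langle\rho w\rangle^2\Big)+\big(\lambda^{-2}-\langle\rho\rangle\big)\langle w^2\rangle .
\end{aligned}$$

Multiply it by $e_a=e_a^2$ and consider the four terms.

- The first is, by (2.2), a positive semidefinite quadratic form in the functions $e_a\rho_\alpha w_\alpha$.
- The second is visibly a sum of squares.
- The third is half the average, over $\alpha$ and $\alpha'$, of the squares of $e_a(\rho_\alpha w_{\alpha'}-\rho_{\alpha'}w_\alpha)$.
- In the fourth, $e_a(\lambda^{-2}-\langle\rho\rangle)$ is a sum of functions $\varphi\ge0$, each depending only on one view of $\mathcal U_0$. So this term is a nonnegative combination of the squares of $\sqrt\varphi\,w_\alpha$.

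Each function being squared is a linear combination of functions depending only on one view of $\mathcal U$. Hence

$$e_a(2\lambda^{-2}H_k-H_{k+1})\in\mathcal K_{\rm sdp}(\mathcal U).$$

Summing with weights $(2\lambda^{-2})^{\tau-1-k}$ and using $H_0=1$, we obtain (2.1) for $H_\tau$, with $f=(2\lambda^{-2})^\tau\le\lambda^{-\tau}\le1/(8s)$. □

## 3 A well-conditioned convex description of a circuit

Let $C$ be a circuit with wires $z_1,\dots,z_s$. The first $n$ wires are the inputs. For $i>n$, the wire $z_i$ is the NAND of two earlier wires $z_{i'},z_{i''}$. The output is $z_s$. We identify an input with the vector $u\in\{-1,1\}^n$ given by $u_i=(-1)^{z_i}$, and write $C(u)\in\{0,1\}$ for the output.

**THEOREM 3.1.** *For large $s$ one can construct symmetric matrices $E_1,\dots,E_N$, with entries $0,\pm1$ and operator norm at most $1$, and a rational affine function $p(y)=p_0+\sum_jp_jy_j$, such that $N\ge s$, $\sum_{j\ge0}|p_j|\le N$, and the set*

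$$W=\Big\{y\in\mathbb R^N:\ I+\sum_jy_jE_j\succeq0\Big\}$$

*has the following properties, where $\bar y=(y_1,\dots,y_n)$.*

(a) *$W\subseteq[-1,1]^N$, and $p\ge0$ on $W$.*

(b) *For every $u$ there is $y\in W$ with $\bar y=u$ and $p(y)=1-C(u)$.*

(c) *If $C(u)=0$, then $p(y)+\|\bar y-u\|_1\ge1$ for every $y\in W$.*

*The construction takes time $s^{O(1)}$. With diagonal matrices it can be carried out in time $s^{O(\log s/\log\log s)}$.*

*Proof.* Take a system from Theorem 2.1, with $f=1/(8s)$. Let $T_i$ be the map on $\mathbb F_2^s$ that sets all coordinates after the $i$th to zero. Let $\mathcal U'$ consist of all subspaces spanned by some $T_iU$, with $U\in\mathcal U$ and $0\le i\le s$, together with three unit vectors. Put $\mathcal T=\bigcup\mathcal U'$.

We use relaxations in the manner of Sherali and Adams [21], with parities in place of monomials. The variables are $y_S$, with the convention $y_0=1$.

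- For type lin, $S$ runs over $\mathcal T\setminus\{0\}$. We require $\sum_{S\in U}\psi(S)y_S\ge0$ for every $U\in\mathcal U'$ and every character $\psi$ of $U$. This gives diagonal matrices $E_S$.
- For type sdp, $S$ runs over $(\mathcal T+\mathcal T)\setminus\{0\}$. We require $(y_{S+S'})_{S,S'\in\mathcal T}\succeq0$. Each $E_S$ then has at most one nonzero entry in each row and column.

The variables belonging to the first $n$ unit vectors are listed first. In both cases $N\ge\binom s3$.

For $y\in W$ define a linear functional $L$ by $L\chi_S=y_S$. The constraints say that $L\ge0$ on $\mathcal K(\mathcal U')$. This cone contains $1\pm\chi_S$ for every variable $y_S$; for type sdp, use $1\pm\chi_{S+S'}=\frac12(\chi_S\pm\chi_{S'})^2$. Hence $|y_S|\le1$.

Let $\gamma_i(z)$ be the indicator that $z_i$ differs from the NAND of $z_{i'}$ and $z_{i''}$. Define

$$p(y)=L(1-z_s)+2\sum_{i>n}L\gamma_i .$$

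This is nonnegative on $W$, which completes (a). The absolute values of the Fourier coefficients of a Boolean function of three bits have sum less than $3$. Therefore $\sum|p_j|\le1+6s\le N$.

Fix $u$, and let $z^*$ be the correct values of all wires on this input. The point $y_S=\chi_S(z^*)$ proves (b).

To prove (c), fix $y\in W$ and regard $e=z+z^*$ as a function of $z$. Put

$$H^{(i)}=H(T_ie),\qquad D_i=L(1-H^{(i)})\ge0 .$$

Then $D_0=0$, and $Le_i=\frac12|y_i-u_i|$ for $i\le n$.

Let $a\le i$. Substituting $T_ie$ in (2.1) and using translation invariance, we get $L(e_aH^{(i)})\le f\,Le_a$. Also $(1-e_a)(1-H^{(i)})$ belongs to $\mathcal K_{\rm lin}(\mathcal U')$, so $Le_a-L(e_aH^{(i)})\le D_i$. Together these give

$$Le_a\le\frac{D_i}{1-f},\qquad L(e_aH^{(i)})\le\frac{fD_i}{1-f},\qquad a\le i. \tag{3.1}$$

For every map $F$ of the system we have, pointwise,

$$[F(T_ie)\ne0]\le[F(T_{i-1}e)\ne0]+e_i, \tag{3.2}$$

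and for $i>n$

$$[F(T_ie)\ne0]\le[F(T_{i-1}e)\ne0]+(e_{i'}+e_{i''})\,[F(T_{i-1}e)=0]+\gamma_i . \tag{3.3}$$

Indeed, if the right-hand side of (3.3) vanishes, then gate $i$ works correctly on correct inputs. In that case $e_i=0$ and $F(T_ie)=F(T_{i-1}e)=0$.

Each of these inequalities depends only on one view of $\mathcal U'$, so we may apply $L$ to it and average over the maps. From (3.2) we obtain $D_n\le\frac12\|\bar y-u\|_1$. From (3.3) and (3.1) we obtain

$$D_i\le\frac{1+f}{1-f}\,D_{i-1}+L\gamma_i,\qquad i>n.$$

Since $(1+f)^s(1-f)^{-s-1}\le\frac43e^{1/8}<2$, one more use of (3.1) gives

$$Le_s\le\|\bar y-u\|_1+2\sum_{i>n}L\gamma_i . \tag{3.4}$$

If $C(u)=0$, then $e_s=z_s$. Thus $1=L(1-z_s)+Le_s\le p(y)+\|\bar y-u\|_1$. □

Let $\delta$ be the fraction of inputs with $C(u)=0$. Call the circuit *good* if $\delta\le2^{-s^{1/4}}$, and *bad* if $\delta\ge1/2$.

Every problem in prBPP reduces in deterministic polynomial time to distinguishing good circuits from bad ones. To see this, write the run of the algorithm on a given instance as a circuit of size $s_0$ in its random bits. The majority of $s_0$ independent copies has size $O(s_0^2)$ and error probability at most $e^{-s_0/18}$.

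By padding we may suppose that $s$, and hence $N$, exceeds any required constant. As $\log N=O(\log^2s)$, we then have

$$\delta\le N^{-5}\quad\text{for a good circuit.} \tag{3.5}$$

In the next two sections, $C$ is good or bad, and the data of Theorem 3.1 are given. All constructions take time polynomial in the size of these data, and produce diagonal matrices whenever the $E_j$ are diagonal.

## 4 The expected optimum value and the probability of solvability

**THEOREM 4.1.** *One can construct an instance of* (E) *and a rational number $\theta$ such that*

$$\mathbf E\mu(\beta-t)\ge\theta+\frac1{10N^2}\ \text{ if $C$ is good},\qquad\mathbf E\mu(\beta-t)\le\theta-\frac1{10N^2}\ \text{ if $C$ is bad}.$$

*Proof.* Let $a_j=N^{-1}$ for $j\le n$ and $a_j=N^{-4}$ for $n<j\le N$. Put

$$M_j=-E_j/a_j,\qquad t_j=p_j/(Na_j).$$

Then $K^\circ=\{(a_jy_j)_j:y\in W\}$, which lies in the unit ball. By (1.3),

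$$N\mu(\beta-t)=p_0+\max_{y\in W}\Big\{\sum_{i\le n}\beta_iy_i+N^{-3}\sum_{j>n}\beta_jy_j-p(y)\Big\}.$$

Omitting the second sum changes the expectation by at most $N^{-2}$.

Let $u_i=\operatorname{sign}\beta_i$ for $i\le n$. Since $|y_i|\le1$, we have $\beta_iy_i=|\beta_i|-|\beta_i||y_i-u_i|$. Therefore

$$\Big|N\,\mathbf E\mu(\beta-t)-p_0-n\sqrt{2/\pi}+\mathbf E\Delta\Big|\le N^{-2}, \tag{4.1}$$

where

$$\Delta=\min_{y\in W}\Big\{p(y)+\sum_{i\le n}|\beta_i||y_i-u_i|\Big\}.$$

Properties (a) and (b) give $0\le\Delta\le1-C(u)$. For a good circuit, therefore, $\mathbf E\Delta\le N^{-5}$.

If $C(u)=0$, then (a) and (c) give $\Delta\ge\min(1,|\beta_1|,\dots,|\beta_n|)$. The vector $u$ is uniform and independent of the absolute values, and $\mathbf P\{|\beta_i|\le h\}\le h$. For a bad circuit we obtain

$$\mathbf E\Delta\ge\frac12\int_0^{1/n}(1-nh)\,dh=\frac1{4n}\ge\frac1{4N}.$$

By (4.1) it suffices to take for $\theta$ a rational number within $N^{-3}$ of $\big(p_0+n\sqrt{2/\pi}-1/(8N)\big)/N$. □

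**THEOREM 4.2.** *For fixed $0<c<1$ one can construct an instance of* (R), *with $r$ equations, whose reliability is at most $\exp(-r^{1-c})$ if $C$ is good, and at least $1-\exp(-r^{1-c})$ if $C$ is bad.*

*Proof.* Take $M_j,t,\mu,\theta$ from Theorem 4.1, and let $R=N^{\lceil6/c\rceil}$. The new variable $Y$ has diagonal blocks $Y_1,\dots,Y_R$ and one further diagonal entry, which serves as a slack. The $r=RN+1$ equations are

$$\operatorname{tr}Y=R\theta+\beta_0,\qquad\operatorname{tr}(M_jY_k)=\beta_j^k-t_j,\quad j\le N,\ k\le R,$$

with independent standard normal $\beta_0,\beta_j^k$. They have a solution $Y\succeq0$ if and only if

$$\sum_{k=1}^R\mu(\beta^k-t)-\beta_0\le R\theta .$$

The left-hand side is a $\sqrt{R+1}$-Lipschitz function of a standard normal vector. Its mean differs from $R\theta$ by at least $R/(10N^2)$, upwards for a good circuit and downwards for a bad one.

A $\Lambda$-Lipschitz function of a standard normal vector deviates from its mean by $h$ or more, in a given direction, with probability at most $\exp(-h^2/2\Lambda^2)$ [3, Theorem 5.6]. Here this is at most $\exp(-R/(400N^4))$. Finally, $r^{1-c}\le2NR^{1-c}\le2R/N^5\le R/(400N^4)$. □

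## 5 The volume of the set of right-hand sides of cost at most one

In Section 4 the auxiliary coordinates were made unimportant by scaling. This device is not available for the volume, because a linear map only multiplies it by a determinant.

Instead we let $K^\circ$ be a small perturbation of the product of a cube and an orthant. The change in $\operatorname{vol}K$ is then governed by a covering problem with independent exponential costs. The fluctuation of these costs is removed by coupling many copies of the problem.

**THEOREM 5.1.** *For fixed $0<c<1$ one can construct matrices $M_1,\dots,M_r$ and positive rational numbers $V_0,V_1$, with $V_1>\exp(2r^{1-c})V_0$, such that $\operatorname{vol}K\le V_0$ if $C$ is good and $\operatorname{vol}K\ge V_1$ if $C$ is bad.*

*Proof.* **A covering system.** We introduce complementary variables, a device known from positive linear programming [22]. For $v=(v_j^+,v_j^-)_{j\le N}$ put

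$$y_j=v_j^+-v_j^-,\qquad\sigma=\sum_j(v_j^++v_j^--1).$$

Given $x\in[-1,1]^n$, consider the constraints

$$(1+\sigma)I+\sum_jy_jE_j\succeq0,\qquad p(y)\le N\sigma,\qquad|y_i-x_i|\le\sigma\quad(i\le n). \tag{5.1}$$

Since $\|E_j\|\le1$ and $|p_j|\le N$, they remain valid when any component of $v$ is increased. They hold for $v=\mathbf 1$.

If $C(u)=1$, then by (b) they also hold for $x=u$ and $v_j^\pm=(1\pm y_j)/2$ with a suitable $y\in W$. In this case $\sigma=0$.

Suppose that $C(u)=0$ and that (5.1) holds with $\sigma\ge0$. Then $\hat y=y/(1+\sigma)$ lies in $W$, and

$$p(\hat y)=\frac{p(y)+\sigma p_0}{1+\sigma}\le2N\sigma,\qquad|\hat y_i-x_i|\le\sigma|\hat y_i|+\sigma\le2\sigma\quad(i\le n).$$

Property (c) now gives

$$4N\sigma\ge1-\|x-u\|_1 . \tag{5.2}$$

**Coupled copies.** Let $R=N^8$ and $m=2NR$. Let $\mathcal C(x)\subseteq\mathbb R^m$ consist of the nonnegative vectors $(v^1,\dots,v^R)$ such that each $v^k$ satisfies (5.1) and

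$$v_j^{k,+}+v_j^{l,-}\ge1\quad\text{for all }j,k,l. \tag{5.3}$$

For a cost vector $g\ge0$ let $Q(x,g)$ be the minimum of $g'v$ over $\mathcal C(x)$. Then $0\le Q\le\|g\|_1$. Define

$$\Xi=\sum_{j,\pm}\Big|\sum_kg_j^{k,\pm}-R\Big|,\qquad\Gamma=\sum_k\min_{j,\pm}g_j^{k,\pm}.$$

If $C(u)=1$, we may use the same solution with $\sigma=0$ in every copy. Hence

$$Q(u,g)\le NR+\Xi\quad\text{if }C(u)=1. \tag{5.4}$$

For a lower bound take any element of $\mathcal C(x)$. By (5.3) there are numbers $\tilde v_j^\pm$ with

$$0\le\tilde v_j^\pm\le\min_kv_j^{k,\pm},\qquad\tilde v_j^++\tilde v_j^-=1 .$$

The cost of $(\tilde v,\dots,\tilde v)$ is at least $NR-\Xi$. The vector $v^k-\tilde v$ is nonnegative, and the sum of its components is the value of $\sigma$ for the $k$th copy. By (5.2), for every $u$ and $x$,

$$Q(x,g)\ge NR-\Xi+(1-C(u))\,\frac{\Gamma}{4N}\,\big(1-\|x-u\|_1\big)_+ . \tag{5.5}$$

**The body.** Let $\kappa=N^{-14}$ and

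$$Z=\{(x,\mathbf 1-\kappa v):\ x\in[-1,1]^n,\ v\in\mathcal C(x)\}\subseteq\mathbb R^{n+m}.$$

The origin corresponds to $x=0$ and $v=\mathbf 1/\kappa$. At this point all scalar constraints hold strictly, and the matrix in (5.1) is a positive multiple of $I$. Dividing each constraint by its slack at the origin and collecting the blocks, we write $Z$ in the form of $K^\circ$ in (1.3). Let $K$ and $\mu$ belong to these data.

By (1.3), $\mu$ is the support function of $Z$. Thus $\mu(\xi,g)=\infty$ if $g$ has a negative component. For $g\ge0$, with $u=\operatorname{sign}\xi$,

$$\mu(\xi,g)=\|\xi\|_1+\|g\|_1-\Delta,\qquad\Delta=\inf_{x\in[-1,1]^n}\Big\{\sum_i|\xi_i||x_i-u_i|+\kappa Q(x,g)\Big\}.$$

Since $\mu$ is positively homogeneous, $\int e^{-\mu}=(n+m)!\operatorname{vol}K$. Consequently

$$J:=2^{-n}(n+m)!\operatorname{vol}K=\mathbf Ee^\Delta, \tag{5.6}$$

where all components of $\xi$ and $g$ are independent, the $\xi_i$ have density $\frac12e^{-|\xi_i|}$, and the components of $g$ are exponential with mean $1$. Here $u$ is uniform and independent of $(|\xi_i|)_i$ and $g$. Moreover

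$$\mathbf E\Xi\le2N\sqrt R=2N^5,\qquad\mathbf E\Gamma=\frac R{2N},\qquad\mathbf E\Gamma^2\le\frac{R^2}{2N^2},$$

because $\Gamma$ is a sum of $R$ independent exponential variables of mean $1/(2N)$.

**Good circuits.** We have $0\le\Delta\le\kappa Q(u,g)\le\kappa\|g\|_1$. By (5.4) and (3.5),

$$\mathbf E\Delta\le\kappa(N^9+2N^5+\delta m)\le\kappa(N^9+2N^5+2N^4).$$

The function $e^h-1-h$ increases for $h\ge0$, and $\kappa m\le1/2$. Hence

$$\mathbf E(e^\Delta-1-\Delta)\le(1-\kappa)^{-m}-1-\kappa m\le2\kappa^2m^2=8\kappa N^4 .$$

It follows that $J\le J_0:=1+\kappa(N^9+3N^5)$.

**Bad circuits.** Put $X=\min_i|\xi_i|$ and $X'=\kappa\Gamma/(4N)$. For $h\ge0$ we have $Xh+X'(1-h)_+\ge\min(X,X')$. Therefore (5.5) gives

$$\Delta\ge\kappa(NR-\Xi)+(1-C(u))\min(X,X').$$

The variable $X$ is exponential with mean $1/n$ and independent of $X'$, so

$$\mathbf E\min(X,X')=\mathbf E\,\frac{1-e^{-nX'}}n\ge\mathbf EX'-\frac n2\,\mathbf EX'^2\ge\kappa\Big(\frac{N^6}8-1\Big).$$

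Since $\delta\ge1/2$ and $N$ is large,

$$J\ge1+\mathbf E\Delta\ge J_1:=1+\kappa\big(N^9+N^6/20\big).$$

In particular $\log(J_1/J_0)\ge N^{-9}$.

**Enlarging the gap.** Replace $Z$ by the Cartesian product of $k=N^{\lceil19/c\rceil}$ copies of itself. This is again of the form (1.3), in dimension $r=k(n+m)\le3kN^9$. Support functions add under products, so by (5.6) the new body has volume $(2^nJ)^k/r!$. Put $V_i=(2^nJ_i)^k/r!$ for $i=0,1$. Then

$$\log(V_1/V_0)\ge kN^{-9}>6N^9k^{1-c}\ge2r^{1-c}.\qquad\square$$

## 6 Randomized solution of the problems and proof of the main theorem

The following facts are standard. We include the argument because the normalizations in (R) and (E) are used here.

**LEMMA 6.1.** *Problems* (R), (E) *and* (V) *can be solved in randomized polynomial time, in both the linear and the semidefinite case.*

*Proof.* The ellipsoid method minimizes a convex function, to accuracy $\eta$, over a convex body with known inner and outer balls and an efficient membership test, in time polynomial in the data and $\log(1/\eta)$ [9, Chapter 4]. Applied to $\{Y\succeq0:\operatorname{tr}Y\le1\}$, it gives the distance from a rational point to any nonnegative rational multiple of $K$.

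In (R), a vector $b$ lies in the cone $\{\mu<\infty\}$ if and only if $b_1\ge0$ and $b\in b_1K$. So we can accept all points of the cone and reject all points at distance more than $\eta$ from it.

A line meets a convex set in an interval. Working one coordinate at a time, we draw two conclusions from this. Enlarging a convex set by $[-\eta,\eta]^r$ increases its normal probability by at most $r\eta$. Replacing each $\beta_j$ by a discrete variable, with distribution function uniformly within $\eta$ of the normal one, changes the probability of a convex set by at most $2r\eta$. Take $\eta=\varepsilon/(10r)$ and average over $O(\varepsilon^{-2})$ samples.

In (E), the set $K^\circ$ lies in the unit ball and contains an explicit ball about the origin. Thus $\mu$ can be evaluated from (1.3). As $\mu$ is 1-Lipschitz, rounding $\beta$ is harmless and the variance of $\mu(\beta-t)$ is at most $r$. Averaging $O(r\varepsilon^{-2})$ samples suffices.

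In (V), the volume is zero if the $M_j$ are linearly dependent. Otherwise linear algebra gives inner and outer balls for $K$ of polynomial encoding length. The distance computation gives a weak membership oracle. For such bodies, the algorithm of [6] approximates the volume within a factor $1+\varepsilon$ in randomized polynomial time. □

*Proof of Theorem 1.1.* Suppose that $\Pi$ has a deterministic algorithm. An algorithm for (R) solves (R$_c$), and one for (V) solves (V$_c$). So Theorem 3.1, followed by Theorem 4.1, 4.2 or 5.1, allows us to distinguish good circuits from bad ones, and hence to solve any problem in prBPP.

In the semidefinite case the whole reduction takes polynomial time. In the linear case it takes quasi-polynomial time, and quasi-polynomial bounds are preserved under composition.

Conversely, consider the problem of deciding whether the quantity in (R) or (E) is at least $\theta+\varepsilon$ or at most $\theta$, given that one of these holds. By Lemma 6.1 it belongs to prBPP. The same is true for $\log\operatorname{vol}K$ when the volume is positive.

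A deterministic algorithm for this decision problem, stopped at its time bound, can be used for bisection. The answer "large" always implies that the quantity exceeds $\theta$, and the answer "small" that it is less than $\theta+\varepsilon$. Polynomially many calls therefore determine the quantity within $2\varepsilon$. □

*Proof of Corollary 1.2.* By Theorem 1.1(i), the acceptance probability of a Boolean circuit can be approximated in deterministic quasi-polynomial time. Impagliazzo, Kabanets and Wigderson [13] proved that $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ follows already if this can be done in time $\exp(\ell^\eta)$ for every $\eta>0$. □

## 7 An example and concluding remarks

The following example shows why the checksums are needed. Take a circuit with layers $0,\dots,D$ of two wires each, where both wires of a layer are the AND of the two wires of the preceding layer. Describe each gate by its convex hull,

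$$\max(0,z'+z''-1)\le z\le\min(z',z'').$$

These constraints admit the value $1-2^{l-D}$ on both wires of layer $l$. For $D=50$, a change of less than $10^{-15}$ in each input moves the output from $1$ to $0$. In the description of Section 3, with the gate conditions $L\gamma_i=0$ imposed, inequality (3.4) bounds the change of the output by twice the total change of the input bits, whatever the circuit.

We have not obtained a polynomial reduction in the linear case. A deterministic polynomial time algorithm for one of the linear problems gives, by our proof, deterministic time $\ell^{O(\log\ell/\log\log\ell)}$ for prBPP. The only superpolynomial step is the first construction in Theorem 2.1. Thus a checksum system of type lin with error $1/(8s)$, constructible in polynomial time, would extend Theorem 1.1(ii) to linear programs.

Finally, Theorem 5.1 concerns, in the linear case, polytopes given by points. It gives no information about the volume of polytopes given by inequalities.
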